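# The Exact Price of Resolution in Forecasting Reversible Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

How much forecast accuracy is lost when a time series is recorded at a coarse resolution? We determine the worst case exactly for square-integrable observables of reversible Markov processes, with no assumption on dimension, mixing rate or Gaussianity. Let the horizon be $m$ times the resolution, and take as benchmark the best linear forecast from the continuous record. Block averaging multiplies the mean squared error by at most $1+\sqrt3/(2m)$ for a future average and $1+1/(2\sqrt3\,m)$ for a future value, whatever covariates or nonlinear features are recorded. Skip sampling of the series multiplies the error for a future value by at most $1+1/(1+2\sqrt m)$. All three constants are sharp.

We then prove that combining resolutions is polynomially better than choosing one. The worst-case relative excess error has exact order $N^{-2}$ for $N$ averages at different resolutions, and $N^{-1/2}$ for $N$ lags at the best single resolution. A sequential algorithm attains the first bound. Without reversibility, the loss against a forecaster who knows the state grows linearly in the sector constant.

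## 1 Introduction

Yang and Ding [21] proposed to forecast a series at several resolutions and to combine the results. Their guarantee compares the combination with the best single resolution. In their experiment on monthly averages, monthly data received more weight than daily data. Two questions behind that work remain. How much can a fine resolution gain over a coarse one? And can several resolutions together achieve something that no single one can?

Without structure, the gain from fine data is unbounded. We show that one qualitative property of the hidden dynamics, time reversibility, makes both questions exactly answerable. Theorems 1 and 2 give the price of a coarse record with its best constants. Theorem 3 shows that a relative excess error $\epsilon$ requires, in the worst case, about $\epsilon^{-2}$ block averages at one resolution but only $\epsilon^{-1/2}$ at several. Theorem 4 measures what happens when reversibility fails.

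**Related Work**: The effect of aggregation and sampling on forecasts has been computed within specified ARIMA models [1, 2, 19], including the effect of estimated parameters [11]. Combining aggregation levels is common practice [3], and its recent theory is also model by model [13]. The constants in Theorem 1 are those of the random walk, and for that process they follow from the calculations of Working [20] and Tiao [19]. The new assertion is that no reversible process, with any set of covariates, is worse. We know of no earlier sharp bound over a nonparametric class of this kind.

The HAR model [5] regresses on a few moving averages; see [4] for a recent extension. Godet [9] gives truncation rates for long-memory predictors at a fixed resolution. Theorem 3 supplies matching worst-case rates for both kinds of design.

We use several known tools. These are reproducing kernel duality [16], Cox's error formula for exponential smoothing of an AR(1) series [7], and the positivity of optimal filters for completely monotone covariances, studied in [12, 15, 17]. We reprove what we need. The spline in Lemma 1 is essentially Strömberg's [18].

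**Notation**: The letters $c,C$ denote positive absolute constants. We write $\|\cdot\|$ for an $L^2$ norm, $\hat\psi$ for the Laplace transform of $\psi$, and $H^1$ for the functions on $\mathbb R$ with $F,F'\in L^2$. The average of the last $s$ time units is $\bar x(s)=s^{-1}\int_{-s}^0x_t\,dt$. An OU process of rate $\lambda$ is a centered stationary Gaussian process with covariance proportional to $e^{-\lambda|t|}$. "Error" means mean squared error.

## 2 Prediction from One Resolution

We work under two assumptions.

**(A1)** The series is $x_t=g(Z_t)$, $t\in\mathbb R$. Here $Z$ is a stationary ergodic Markov process with marginal $\pi$ and a strongly continuous semigroup $P_t=e^{-tA}$ on the separable space $L^2(\pi)$. The function $g\neq0$ lies in $\mathcal H$, the real mean-zero subspace of $L^2(\pi)$.

The state $Z_t$ may be hidden and infinite dimensional. The series itself need not be Markov.

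**(A2)** The process $Z$ is reversible, that is, $A$ is self-adjoint.

This covers stationary diffusions on an interval, gradient diffusions in any dimension, and birth-and-death chains. It also covers superpositions of OU processes, which can have long memory [10]. By the spectral theorem there is a finite measure $\nu$ on $(0,\infty)$ with

$$\gamma(t):=Ex_0x_t=\int e^{-\lambda|t|}\,\nu(d\lambda).$$

Fix a horizon $h>0$. The *point target* is $T=x_h$, and the *mean target* is $T=h^{-1}\int_0^hx_t\,dt$. The Bayes forecast from the entire hidden past is $(b(A)g)(Z_0)$, where $b(\lambda)=e^{-\lambda h}$ or $(1-e^{-\lambda h})/(\lambda h)$, respectively. Call its error $B$.

Let $U\subset\mathcal H$ be a linear space of recorded features with $g\in U$. It may contain covariates and nonlinear transforms of $g$. Except in Theorem 1, we take $U=\mathbb Rg$. For a resolution $r>0$, define the smallest errors of forecasts that are linear in the following data:

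- $V$, for the continuous record $f(Z_t)$ with $f\in U$, $t\le0$;
- $W_{\rm avg}$, for the block integrals $\int_{(k-1)r}^{kr}f(Z_t)\,dt$ with $f\in U$, $k\le0$;
- $W_{\rm smp}$, for the samples $x_{kr}$ with $k\le0$.

Put $m=h/r$.

**Theorem 1.** *Assume (A1)–(A2). For every $U$ and every $m>0$,*

$$W_{\rm avg}\le\Big(1+\frac1{2\sqrt3\,m}\Big)V\quad\text{(point target)},\qquad W_{\rm avg}\le\Big(1+\frac{\sqrt3}{2m}\Big)V\quad\text{(mean target)}.$$

*Neither constant can be lowered, for any $m$.*

The proof rests on one deterministic operator, which serves every process and every $U$.

**Lemma 1.** *Let $m>0$, $p\in\{0,1\}$ and $d=1/(2\sqrt3)$. Put*

$$\varepsilon=\frac d{m+(1+p)d},\qquad q=1-(1+p)\varepsilon=\frac{\varepsilon m}d,\qquad C_p=\frac1{q(1+p\varepsilon)}\ge1.$$

*There is a linear map $F\mapsto G$ on $H^1$ with the following properties.*

1. *For $t\le0$, $G(t)$ is a linear combination of the numbers $y_k=\int_{k-1}^kF$, $k\le0$, with absolutely summable coefficients.*
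2. *$G(m)=F(m)$ and $\int_0^mF=(1+\varepsilon)\int_0^mG-\varepsilon mG(0)$.*
3. *$\|G\|\le\|F\|$ and $\|G'\|^2\le C_p\|F'\|^2$.*

*Proof.* **The past.** Let $(c_k)_{k\le0}$ be the square-summable solution of

$$(\tfrac12+d)c_k+(\tfrac12-d)c_{k-1}=y_k .$$

Each $c_k$ is a combination of $y_k,y_{k-1},\dots$ with geometrically decaying coefficients. On $(-\infty,0]$, let $G$ interpolate the values $G(k)=c_k$ linearly. This gives property 1.

Put $\Delta=c_k-c_{k-1}$. Then $y_k=\frac12(c_k+c_{k-1})+d\Delta$, and $d^2=1/12$ gives

$$\int_{k-1}^kF^2\ge y_k^2=\int_{k-1}^kG^2+d(c_k^2-c_{k-1}^2).$$

Next put $e_k=F(k)-c_k$, $D=e_k-e_{k-1}$ and $S=(e_k+e_{k-1})/(2d)$. On $[k-1,k]$, the coefficients of $F'$ along the orthonormal functions $1$ and $(t-k+\frac12)/d$ are $\Delta+D$ and $S-\Delta$. By Bessel's inequality,

$$\int_{k-1}^kF'^2\ge(\Delta+D)^2+(S-\Delta)^2=\Delta^2+2SD+(\Delta+D-S)^2\ge\int_{k-1}^kG'^2+\frac{e_k^2-e_{k-1}^2}d .$$

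Both $c_k$ and $e_k$ tend to zero as $k\to-\infty$. Summing over $k$ yields

$$\int_{-\infty}^0G^2\le\int_{-\infty}^0F^2-dc_0^2,\qquad\int_{-\infty}^0G'^2\le\int_{-\infty}^0F'^2-\frac{e_0^2}d.\tag{1}$$

**The future.** Set $G=F$ on $[m,\infty)$. On $[0,m)$, let $a(t)=\varepsilon(m-t)$ and solve $G+aG'=F$ with $G(0)=c_0$:

$$G(t)=\Big(1-\frac tm\Big)^{1/\varepsilon}c_0+\int_0^t\Big(\frac{m-t}{m-s}\Big)^{1/\varepsilon}\frac{F(s)}{a(s)}\,ds .$$

The weights have total mass one and concentrate at $m$ as $t\uparrow m$. Hence $G$ is continuous at $m$.

The function $v=G'$ is locally in $H^1$ on $[0,m)$. It satisfies $\varepsilon m\,v(0)=e_0$ and $F'=qv+(p\varepsilon v+av')$. Therefore

$$F^2\ge G^2+a(G^2)',\qquad F'^2\ge q(q+2p\varepsilon)v^2+qa(v^2)'.$$

Integrate by parts on $[0,t]$, drop the nonnegative boundary terms at $t$, and let $t\uparrow m$. Since $q+(2p+1)\varepsilon=1+p\varepsilon$ and $\varepsilon m=qd\le d$, we get

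$$\int_0^mG^2\le\int_0^mF^2+dc_0^2,\qquad\int_0^mG'^2\le C_p\Big(\int_0^mF'^2+\frac{e_0^2}d\Big).\tag{2}$$

The second inequality in (1) stays true when its right side, which is nonnegative, is multiplied by $C_p$. Adding (1) and (2) then cancels the boundary terms and gives property 3. Integrating $F=G+aG'$ over $[0,m]$ gives property 2. ∎

*Proof of Theorem 1.* Rescale time so that $r=1$ and $h=m$. For $\lambda>0$, give $H^1$ the norm

$$\|F\|_\lambda^2=\frac1{2\lambda}\int(F'^2+\lambda^2F^2).$$

The inner product of $F$ with $e^{-\lambda|\cdot-s|}$ is then $F(s)$.

By the spectral theorem, identify $\mathcal H$ with a space $L^2(\sigma)$ on which $A$ is multiplication by a function $\lambda(\xi)$. Ergodicity gives $\lambda(\xi)>0$. Let $\mathcal K$ be the Hilbert space of measurable maps $\xi\mapsto F(\cdot,\xi)\in H^1$ with

$$\|F\|_{\mathcal K}^2=\int\|F(\cdot,\xi)\|^2_{\lambda(\xi)}\,\sigma(d\xi)<\infty .$$

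The assignment $f(Z_s)\mapsto f(\xi)e^{-\lambda(\xi)|\cdot-s|}$ preserves inner products. We may thus regard the closed span of the variables $f(Z_s)$ as a subspace of $\mathcal K$, and then $\langle F,f(Z_s)\rangle_{\mathcal K}=\langle F(s),f\rangle_{\mathcal H}$. For any vector $Y$ and closed subspace $\mathcal M$,

$$\operatorname{dist}(Y,\mathcal M)=\sup\{\langle F,Y\rangle_{\mathcal K}:F\perp\mathcal M,\ \|F\|_{\mathcal K}\le1\}.\tag{3}$$

Let $F$ be a unit vector orthogonal to the block data. This means that $\int_{k-1}^kF(t)\,dt\perp U$ for all $k\le0$. Apply Lemma 1 for each $\xi$, with $p=0$ for the point target and $p=1$ for the mean target.

Property 3 gives $\|G\|_{\mathcal K}^2\le C_p$. Since $\|F(t)\|_{\mathcal H}\le1$, the series in property 1 converges in $\mathcal H$. So $G(t)\perp U$ for every $t\le0$, and $G$ is orthogonal to the whole continuous record. In particular $\langle G(0),g\rangle=0$. By property 2 and (3),

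$$\langle F,T\rangle_{\mathcal K}=(1+p\varepsilon)\langle G,T\rangle_{\mathcal K}\le(1+p\varepsilon)\sqrt{C_pV}.$$

Taking the supremum over $F$ gives

$$W_{\rm avg}\le\frac{1+p\varepsilon}q\,V=\Big(1+\frac{(1+2p)d}m\Big)V .$$

Sharpness is proved in Section 5.1. ∎

**Remark 1.** The choice $U=\mathcal H$ is allowed. Then $V=B$, and the coarse data are the histograms of the state within each block. These histograms therefore recover the nonlinear Bayes error up to the factors of Theorem 1.

We turn to skip sampling, the first notion of resolution considered in [21].

**Theorem 2.** *Assume (A1)–(A2).*

*(a) For the point target and every integer $m\ge1$,*

$$W_{\rm smp}\le\Big(1+\frac1{1+2\sqrt m}\Big)V .$$

*(b) At $m=1$, fixed rules compete with the Bayes forecast from the hidden state. The forecast $\sum_{j\ge0}2^{-j-1}x_{-jh}$ of the point target has error at most $\frac43B$. The forecast $\bar x(h)$ of the mean target has error exactly $2B$.*

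*None of these constants can be lowered, even if arbitrary measurable functions of the samples, respectively the block averages, are allowed.*

*Proof of (b).* Put $z=e^{-\lambda h}$. For the point target, $B=\int(1-z^2)\,d\nu$. Summing geometric series shows that the first forecast has error

$$\int\Big(1-\frac{2z}{2-z}+\frac{2+z}{3(2-z)}\Big)d\nu=\frac83\int\frac{1-z^2}{(2-z)(1+z)}\,d\nu\le\frac43B .$$

For the mean target, $E\bar x(h)^2=ET^2$ and $E[T\bar x(h)]=\int b^2\,d\nu=ET^2-B$. The second claim follows. ∎

Part (a) is proved in Appendix B, and sharpness in Section 5.1.

**Remark 2.** Take a month of 20 days. For next month's average, monthly, weekly and daily averages raise the error above $V$ by at most about 87%, 22% and 4.3%. For the value a month ahead, daily averages cost at most about 1.4%, while daily samples can cost 10%. The factor 2 in (b) has the same origin as the nearest neighbor bound of Cover and Hart [6]. Given the present state, the reversed past is an independent copy of the future.

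## 3 Sequential Prediction from Several Resolutions

A practical forecaster uses finitely many inputs. In this section the target is the mean target and the budget is $N$ averages of the past. With one resolution, short blocks miss the distant past and long blocks blur the recent past. Algorithm 1 uses $N$ different window lengths. It updates their weights by projected gradient steps [8, 22], so that it competes with all convex combinations of the windows.

**Algorithm 1** (Convex combination of resolutions)

*Input:* a horizon $h$, window lengths $s_1h,\dots,s_Nh$, and uniform weights $p_1$. For $n=1,2,\dots$:

1. At time $nh$, let $a_n\in\mathbb R^N$ hold the averages of $x$ over the last $s_1h,\dots,s_Nh$ time units. Output $p_n\cdot a_n$.
2. Observe the average $T_n$ of $x$ over $[nh,(n+1)h]$. Put $e_n=a_n-T_n\mathbf 1$, $\nabla_n=2(p_n\cdot e_n)e_n$ and $S_n=\sum_{t\le n}|\nabla_t|^2$.
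3. Let $p_{n+1}$ be the Euclidean projection of $p_n-\nabla_n/\sqrt{S_n}$ onto the probability simplex, with $0/0=0$.

**Theorem 3.** *For the mean target and every $N\ge1$, the following hold.*

*(a) There are $s_1,\dots,s_N$, depending only on $N$, such that for every series satisfying (A1)–(A2), some convex combination of the $\bar x(s_ih)$ has error at most $(1+CN^{-2})V$. With these windows, Algorithm 1 satisfies*

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n(p_t\cdot a_t-T_t)^2\le(1+CN^{-2})V\quad\text{a.s.}$$

*(b) For some Gaussian series satisfying (A1)–(A2), every measurable function of the averages over any $N$ bounded past intervals has error at least $(1+cN^{-2})V$.*

*(c) There is a resolution, depending only on $N$ and $h$, at which the best linear forecast from the last $N$ block averages has error at most $(1+CN^{-1/2})V$ for every series satisfying (A1)–(A2).*

*(d) For some Gaussian series satisfying (A1)–(A2), at every resolution, every measurable function of the last $N$ block averages has error at least $(1+cN^{-1/2})V$.*

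The upper bounds are proved in Appendix C, and the lower bounds in Section 5.2.

**Remark 3.** Part (d) covers nearest neighbor rules with unlimited training data and a resolution chosen with full knowledge of the process. Matching the best single resolution, the goal in [21], thus leaves a polynomially larger excess error than (a). The guarantee in (a) needs only second moments.

## 4 General Framework

Reversibility can be relaxed to the usual sector condition. Write $\mathcal E(f)=\langle f,Af\rangle\ge0$.

**(A3)** There is a $K\ge1$ with $|\langle f_1,Af_2\rangle|\le K\sqrt{\mathcal E(f_1)\mathcal E(f_2)}$ on the domain of $A$.

Reversible processes satisfy this with $K=1$. Every irreducible chain on a finite set satisfies it with some finite $K$.

**Theorem 4.** *Under (A1) and (A3), the point target satisfies $E(x_h-x_0)^2\le(1+K)B$. Conversely, over Gaussian series satisfying these assumptions, the supremum of $W_{\rm smp}/B$ at $m=1$ is at least $\sqrt{K^2-1}/(2\pi)$.*

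*Proof.* By density we may take $g$ in the domain of $A$. Put $u(t)=P_tg$, so that

$$B=\|g\|^2-\|P_hg\|^2=2\int_0^h\mathcal E(u(t))\,dt .$$

Let $v(t)=u(t)-u(h-t)$ and $w(t)=u(t)+u(h-t)$. Then $v'=-Aw$ and $v(h/2)=0$. By (A3) and the parallelogram law,

$$\|g-P_hg\|^2=2\int_0^{h/2}\langle v,Aw\rangle\le K\int_0^{h/2}\big(\mathcal E(v)+\mathcal E(w)\big)=KB .$$

Finally, $E(x_h-x_0)^2=B+\|g-P_hg\|^2$. The converse is proved in Section 5.3. ∎

## 5 Synthetic Series

This section proves all the lower bounds. Every example is Gaussian, so its best measurable forecasts are linear.

### 5.1 Slow and Fast Autoregressions

Take $r=1$ and write $\Delta(\theta)=|1-e^{i\theta}|^2$. Let $R$ be the OU process with covariance $e^{-\eta|t|}/(2\eta)$. As $\eta\to0$, its increments approach those of standard Brownian motion.

Each spectral density below converges pointwise for $\theta\ne0$. Each also stays between a positive constant and a multiple of $\theta^{-2}$, so its logarithm converges in $L^1$. By the Kolmogorov–Szegő formula, the Wold coefficients converge to those of the limiting outer factor.

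**Theorem 1.** Take $x=R$ and $U=\mathbb Rg$. Then $V$ tends to $m$ for the point target and to $m/3$ for the mean target. By the Markov property,

$$W_{\rm avg}=V+b(\eta)^2\operatorname{Var}(x_0\mid\text{past block averages}).$$

The spectral density of the block averages tends to

$$\Delta\sum_k(\theta+2\pi k)^{-4}=\frac1\Delta-\frac16=\frac{|\frac12+d+(\frac12-d)e^{i\theta}|^2}\Delta .$$

For the mean target with $m=1$, this gives $W_{\rm avg}\to(\frac12+d)^2=\frac13+d$. So the conditional variance above tends to $d$. For general $m$, the two ratios therefore tend to $1+d/m$ and $1+3d/m$.

**Theorem 2, mean target.** Add to $R$ an independent OU process with covariance $e^{-|t|/\eta}/(12\eta)$. The spectral density of the block averages now tends to $1/\Delta$. At $m=1$ we get $W_{\rm avg}\to1$, while $B\to\frac13+\frac16=\frac12$.

**Theorem 2, point target.** Instead add an independent OU process with covariance $(m+\sqrt m)e^{-|t|/\eta}$. The limit is Muth's random walk with noise [14]. The spectral density of the samples tends to

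$$\frac1\Delta+m+\sqrt m=\frac{|1+\sqrt m-\sqrt m\,e^{i\theta}|^2}\Delta .$$

The limiting Wold coefficients are $1+\sqrt m,1,1,\dots$, so $W_{\rm smp}\to2m+2\sqrt m$. The forecast $\bar x(\sqrt\eta)$ shows that $\limsup V\le2m+\sqrt m$. The quotient is $1+1/(1+2\sqrt m)$. Since $B\le V$, the case $m=1$ also shows that $4/3$ is sharp in part (b).

### 5.2 Two-Scale Series

Take $h=1$ and the mean target.

**Theorem 3(b).** Let $\Lambda=10N$, and let $x$ have moving average kernel $\psi(u)=e^{-u}+\Lambda e^{-\Lambda u}$. Its covariance is a positive combination of two exponentials, so it is distributed as a sum of two independent OU processes. With $\mu=2\Lambda/(\Lambda+1)\in(1,2)$,

$$\hat\psi(s)=\frac{(\Lambda+1)(s+\mu)}{(s+1)(s+\Lambda)},\qquad|\hat\psi(i\omega)|^2\ge\frac1{1+\omega^2/\Lambda^2}.$$

Also $V=\int_0^1(\int_0^u\psi)^2du\le4$. By formula (4) in Appendix A, the optimal forecast $\hat T$ is a multiple of $x_0$ plus $\rho\int_0^\infty e^{-\mu s}x_{-s}\,ds$, where

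$$\rho=\frac{b(1)(\Lambda-\mu)-\Lambda b(\Lambda)(\mu-1)}{\Lambda+1}\ge\frac13 .$$

A linear forecast $\tilde T$ from $N$ interval averages has a step kernel with at most $2N$ jumps. Split $[0,1]$ into $3N$ equal cells. At least $N$ of them have no interior jump. Put $\chi(s)=\sin(6\pi Ns)$ on those cells and $\chi=0$ elsewhere.

Then $\chi(0)=0$, and $\chi$ is orthogonal to the step kernel. Each chosen cell contributes at least $c/N^2$ to $\int\chi(s)e^{-\mu s}ds$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\frac c{N^2}\le\Big(\rho\int\chi(s)e^{-\mu s}ds\Big)^2\le\|\hat T-\tilde T\|^2\int(\chi^2+\Lambda^{-2}\chi'^2)\le5\|\hat T-\tilde T\|^2 .$$

The error of $\tilde T$ is $V+\|\hat T-\tilde T\|^2$, which proves (b).

**Theorem 3(d).** Let $x=O+M$, where $O$ and $M$ are independent OU processes with unit variance and rates $1$ and $\eta<1/2$. Then $V\le2$, and the Bayes forecast is $Y=b(1)O_0+b(\eta)M_0$. As $\eta\to0$, the average $\bar x(\eta^{-1/2})$ estimates $M_0$ with vanishing error. Since $O_0=x_0-M_0$, it follows that $V-B\to0$.

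The best error from the $N$ blocks is $B+\operatorname{Var}(Y\mid\text{blocks})$. Suppose that $F_1+F_2$ has zero integral on each block. Duality as in (3), in the direct sum of the spaces with $\lambda=1$ and $\lambda=\eta$, gives

$$\operatorname{Var}(Y\mid\text{blocks})\ge\frac{(b(1)F_1(0)+b(\eta)F_2(0))^2}{\|F_1\|_{\lambda=1}^2+\|F_2\|_{\lambda=\eta}^2}.$$

There are two cases.

- If $r\ge N^{-1/2}$, take $F_2=0$. On $[-N^{-1/2},0]$, take $F_1=3\tau^2-2\tau$ with $\tau=1+t\sqrt N$. Extend it by $0$ on the left and by $e^{-t}$ on the right.
- If $r<N^{-1/2}$, all blocks lie in $I=[-\sqrt N,0]$. Take $F_1=-e^{-\operatorname{dist}(t,I)}$ and $F_2=e^{-\eta\operatorname{dist}(t,I)}$.

In both cases the numerator is at least $c$ and the denominator is at most $C\sqrt N$, uniformly in $r$ and $\eta$. Choosing $\eta$ small in terms of $N$ proves (d).

### 5.3 Mixed Oscillators

For the converse in Theorem 4, let $h=1$, $K>1$ and $u=\pi/\sqrt{K^2-1}$. For odd $L$, let $Z$ consist of $L$ independent circular complex OU processes with rates $u+2\pi ij/L$, $|j|<L/2$.

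The complex Hermite polynomials form an orthogonal eigenbasis of $A$. The eigenvalues are sums of these rates and their conjugates, so they satisfy $|\lambda|\le K\operatorname{Re}\lambda$. The Cauchy–Schwarz inequality then gives (A3).

Let $x$ be the sum of the real parts, each with variance $1/L$. At an integer lag $k$, its covariance is $e^{-u|k|}$ if $L$ divides $k$, and zero otherwise. Hence $W_{\rm smp}=1-e^{-2uL}$, while $B=1-e^{-2u}\le2u$. Letting $L\to\infty$ finishes the proof.

## 6 Conclusion

For reversible dynamics, the worst-case price of a coarse record is an explicit function of the ratio of horizon to resolution. It decays like $1/m$ under averaging and like $1/\sqrt m$ under sampling. Spreading $N$ averages over different resolutions improves the excess error from $N^{-1/2}$ to $N^{-2}$.

The benchmark $V$ is linear in the recorded features. It is optimal among all forecasts from the record when the features are jointly Gaussian or $U=\mathcal H$. Theorems 2(b) and 4 compare with all forecasts. The guarantee for Algorithm 1 is asymptotic, and we have not determined the optimal finite-sample rate.

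## Appendix

### A. Optimal Filters

The quantities in Appendices B and C depend only on $\nu$. It suffices to prove their error bounds for finitely supported $\nu$, as we now check. Take finitely supported measures $\nu_n\to\nu$ weakly on $(0,\infty)$, all with the same mass.

The error of a fixed linear combination of finitely many values or averages is the $\nu$-integral of a bounded continuous function. Hence $\limsup V_n\le V$. For fixed windows, the errors of their convex combinations converge uniformly in the weights.

The spectral density of the samples at $r=1$ is $\int\sinh\lambda\,(\cosh\lambda-\cos\theta)^{-1}\nu_n(d\lambda)$. It converges for $\theta\neq0$ and obeys the uniform bounds used in Section 5.1. So $W_{\rm smp}$ converges as well, and the desired inequalities pass to the limit.

**Lemma 2.** *Let $\nu$ have finitely many atoms $\lambda_1<\lambda_2<\cdots$.*

*(a) The innovation kernel of $x$ is $\psi(u)=\sum_ia_ie^{-\lambda_iu}$ with $a_i>0$. Put $\varphi(u)=\sum_ia_ib(\lambda_i)e^{-\lambda_iu}$. The optimal linear forecast from the continuous record is $\hat T=\int_{[0,\infty)}x_{-t}\,w(dt)$, where*

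$$\hat w(s)=\frac{\hat\varphi(s)}{\hat\psi(s)}=\int_{[0,\infty]}\frac\mu{\mu+s}\,\Pi(d\mu),\qquad s>0,\tag{4}$$

*for a probability measure $\Pi$. In particular, $w$ is nonnegative with mass at most one.*

*(b) The Wold coefficients $\beta_k$ of $(x_k)_{k\in\mathbb Z}$ are positive, decreasing and convex in $k$. The optimal linear forecast $\sum_{j\ge0}v_jx_{-j}$ of $x_m$ satisfies $0\le v_j\le v_0=\beta_m/\beta_0$ and $\sum_jv_j\le1$.*

*Proof.* Consider $R(s)=\sum_ia_i/(s+l_i)$ with $a_i>0$ and increasing $l_i$. Its zeros $-\mu_j$ are simple, and $l_j<\mu_j<l_{j+1}$. Conversely, under this interlacing, $\prod(s+\mu_j)/\prod(s+l_i)$ has positive residues.

For a positive nonincreasing function $b$, put $R_b(s)=\sum_ia_ib(l_i)/(s+l_i)$. We have $R'(-\mu_j)<0$ and

$$R_b(-\mu_j)=\sum_ia_i\frac{b(l_i)-b(\mu_j)}{l_i-\mu_j}\le0 .$$

So $R_b/R$ is a positive constant plus $\sum_j\rho_j/(s+\mu_j)$, with every $\rho_j\ge0$.

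(a) The spectral density $\sum_i2\lambda_i\nu\{\lambda_i\}/(\omega^2+\lambda_i^2)$ has the form $R$ in the variable $\omega^2$. The zeros and poles of its outer factor $\hat\psi$ therefore interlace, which gives $a_i>0$. The predictable part of $T$ has innovation kernel $\varphi$, so $\hat w=\hat\varphi/\hat\psi$. This has the form $R_b/R$, and its value at $0$ is at most one. Placing the missing mass at $\mu=0$ gives (4).

(b) The sampled spectral density has the form $R$ in the variable $-\cos\theta$. Factoring it in the same way gives $\sum_k\beta_ks^{-k-1}=\sum_ia_i'/(s-e^{-\lambda_i})$ with $a_i'>0$. Thus $\beta_k=\sum_ia_i'e^{-\lambda_ik}$.

Now $\sum_jv_js^{-j}=R_b/R$ with $l_i=-e^{-\lambda_i}$ and $b(l)=(-l)^m$. Hence $v_j\ge0$, and taking $s=1$ gives $\sum_jv_j\le1$. Finally, $\sum_{i\le j}v_i\beta_{j-i}=\beta_{m+j}$ gives $v_j\le\beta_m/\beta_0=v_0$. ∎

### B. Proof of Theorem 2(a)

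The case $m=1$ follows from part (b) and $B\le V$. Let $m\ge2$ and $r=1$. Write $W=W_{\rm smp}=\sum_{k<m}\beta_k^2$ and $\tilde T=\sum_jv_jx_{-j}$. The claim is equivalent to

$$W-V\le\frac W{2+2\sqrt m}.\tag{5}$$

By orthogonality, $W-V=E[\hat T(x_m-\tilde T)]$. By Lemma 2(a), it suffices to bound $E[x_t(x_m-\tilde T)]$ by the right side of (5) for every $t\le0$.

Write $t=k+\theta$ with an integer $k\le-1$ and $\theta\in[0,1]$. Put $Y=(1-\theta)x_k+\theta x_{k+1}-x_t$ and $z=e^{-\lambda}$. For every integer $j$ we have $E[Yx_j]=\int\kappa_j\,d\nu$, where

$$\kappa_j=(1-\theta)z^{|k-j|}+\theta z^{|k+1-j|}-z^{|t-j|}.$$

Convexity gives $\kappa_j\ge0$. For $i\ge0$,

$$\kappa_{k-i}+\kappa_{k+1+i}=z^i(1+z-z^\theta-z^{1-\theta})\le z^i(1-\sqrt z)^2.\tag{6}$$

The residual $x_m-\tilde T$ is orthogonal to $x_k$ and $x_{k+1}$. Hence

$$E[x_t(x_m-\tilde T)]=E[Y\tilde T]-E[Yx_m]\le I:=\int\sum_{j\ge0}v_j\kappa_{-j}\,d\nu .$$

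We shall use $\gamma(j)=\sum_k\beta_k\beta_{k+j}$. The differences $\delta_k=\beta_k-\beta_{k+1}$ are nonnegative and decreasing.

**Case 1: $v_0<1/(3m)$.** By (6) and $v_j\le v_0$, the integrand of $I$ is at most $v_0(1-\sqrt z)^2/(1-z)\le v_0(1-z)$. Therefore

$$I\le v_0(\gamma(0)-\gamma(1))=v_0\sum_k\beta_k\delta_k\le v_0\beta_0^2\le\frac W{3m}.$$

This proves (5), because $3m\ge2+2\sqrt m$ for $m\ge2$.

**Case 2: $v_0\ge1/(3m)$.** Use $v_j\le v_0$ on the pairs in (6) with $i<m$, and $\sum_jv_j\le1$ on the rest. With $\Sigma=\sum_{i<m}z^i$, the integrand is at most $(1-\sqrt z)^2(v_0\Sigma+z^m)$.

Since $\Sigma\ge mz^{m-1}$, we have $z^m\le3zv_0\Sigma$. Also $1+3z\le(1+\sqrt z)^2$. So the integrand is at most $v_0(1-z)^2\Sigma=v_0(1-z)(1-z^m)$, and

$$I\le v_0\sum_k\beta_k(\delta_k-\delta_{k+m})\le v_0\beta_0(\beta_0-\beta_m)=\beta_m(\beta_0-\beta_m).$$

Write $\beta_0=(1+y)\beta_m$ with $y\ge0$. Then $I\le y\beta_m^2$, whereas

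$$W\ge\beta_0^2+(m-1)\beta_m^2=(y^2+2y+m)\beta_m^2\ge(2+2\sqrt m)\,y\beta_m^2 .$$

This proves (5). ∎

### C. Proof of Theorem 3(a) and (c)

Take $h=1$ and put $\Psi=\int_0^1\psi$. The function $u\mapsto\int_0^u\psi$ is concave, so $V=\int_0^1(\int_0^u\psi)^2du\ge\Psi^2/3$. Set $\bar x(0)=x_0$ and $\bar x(\infty)=0$. Then $\bar x$ is $L^2$-continuous on $[0,\infty]$.

**Step 1: the optimal forecast is a mixture of resolutions.** We have

$$\int_0^\infty\mu e^{-\mu t}x_{-t}\,dt=\int_0^\infty\bar x(t)\,\mu^2te^{-\mu t}\,dt .$$

By (4), $\hat T=\int\bar x(t)\,Q(dt)$, where $Q$ is the $\Pi$-mixture of these gamma laws. The rates $\mu=\infty$ and $\mu=0$ contribute point masses at $0$ and $\infty$, respectively.

Put $\alpha(s)=\hat w(1/s)=\int\frac{\mu s}{1+\mu s}\,\Pi(d\mu)$. For one gamma law, the mass of $[0,2s]$ is at most $\min(1,2\mu^2s^2)$, and the mass of $[s,\infty)$ is $(1+\mu s)e^{-\mu s}$. Its density on $[s,2s]$ is at most $2\mu^2se^{-\mu s}$. Averaging over $\Pi$ gives

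$$Q[0,2s]\le C\alpha(s),\qquad Q[s,\infty]\le C(1-\alpha(s)),\qquad\frac{dQ}{dt}\le\frac Cs\min\{\alpha(s),1-\alpha(s)\}\ \text{ on }[s,2s].\tag{7}$$

**Step 2: the contribution of scale $s$.** Put $D(s)=\hat\psi(1/s)/\sqrt s$. Since $\varphi(u)=\int_u^{u+1}\psi$, we have $\varphi\le\Psi$ and $0\le\psi(u)-\varphi(u)\le\psi(u)-\psi(u+1)$. Hence $\hat\varphi(1/s)\le s\Psi$ and $\hat\psi(1/s)-\hat\varphi(1/s)\le\Psi$. Equivalently,

$$\alpha(s)D(s)\le\Psi\sqrt s,\qquad(1-\alpha(s))D(s)\le\Psi/\sqrt s.\tag{8}$$

Termwise comparison gives $|\hat\psi(i\omega)|\le\hat\psi(1/s)\,(1+1/(s|\omega|))$. If a kernel $k$ is supported in $[0,2s]$ and has integral zero, then its antiderivative has norm at most $2s\|k\|$. By Parseval's identity,

$$\Big\|\int k(u)x_{-u}\,du\Big\|\le3\hat\psi(1/s)\|k\|.\tag{9}$$

In particular, $\|\bar x(t)-\bar x(t')\|\le3D(s)$ for $t,t'\in[s,2s]$.

**Step 3: discretization.** Fix an integer $J\ge0$. For $-J\le j<J$, split $[2^j,2^{j+1}]$ into $n_j$ equal cells. The windows are the cell endpoints. For $J=0$, the only window is $1$.

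For $t=(1-\theta)t_0+\theta t_1$ in a cell $[t_0,t_1]$, put

$$\tilde x(t)=\frac{(1-\theta)t_0\,\bar x(t_0)+\theta t_1\,\bar x(t_1)}t .$$

Put $\tilde x(t)=\bar x(2^{-J})$ for $t\le2^{-J}$, and $\tilde x(t)=\bar x(2^J)$ for $t\ge2^J$. Then $\tilde T=\int\tilde x\,dQ$ is a convex combination of the window averages.

Outside $[2^{-J},2^J]$, telescope $\bar x(t)-\tilde x(t)$ over dyadic intervals. By (7)–(9), this range contributes to $\|\hat T-\tilde T\|$ at most

$$3\sum_{j<-J}D(2^j)\,Q[0,2^{j+1}]+3\sum_{j\ge J}D(2^j)\,Q[2^j,\infty]\le C\Psi2^{-J/2}.$$

Now let $s=2^j$ with $-J\le j<J$, and let $t\in[s,2s]$. The kernel of $\bar x(t)-\tilde x(t)$ is $t^{-1}(\mathbf 1_{[t_0,t]}-\theta\mathbf 1_{[t_0,t_1]})$. It has integral zero, is supported on one cell, and is bounded by $1/s$.

By (7), the $Q$-integral of these kernels over $[s,2s]$ is bounded pointwise by $C\min\{\alpha(s),1-\alpha(s)\}/(sn_j)$. By (8) and (9), this range contributes at most $C\Psi2^{-|j|/2}/n_j$. Altogether,

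$$\|\hat T-\tilde T\|\le C\sqrt V\Big(2^{-J/2}+\sum_{j=-J}^{J-1}\frac{2^{-|j|/2}}{n_j}\Big).\tag{10}$$

The error of $\tilde T$ is $V+\|\hat T-\tilde T\|^2$. For each choice below, the bracket in (10) is at most $C2^{-J/2}$, so this error is at most $(1+C2^{-J})V$.

- For (a), take $n_j=\lceil2^{J/2-|j|/4}\rceil$. This uses at most $C2^{J/2}$ windows. The largest $J$ that uses at most $N$ windows satisfies $2^{-J}\le CN^{-2}$.
- For (c), take $n_j=2^{j+J}$. All windows are multiples of $2^{-J}$, so $\tilde T$ is linear in the last $4^J$ block averages at that resolution. Take the largest $J$ with $4^J\le N$.

Neither set of windows depends on $\nu$, so Appendix A extends both bounds to all $\nu$.

**Step 4: the algorithm.** Fix $p$ in the simplex. Convexity and the nonexpansiveness of projection give

$$(p_t\cdot e_t)^2-(p\cdot e_t)^2\le\frac{\sqrt{S_t}}2\big(|p_t-p|^2-|p_{t+1}-p|^2\big)+\frac{|\nabla_t|^2}{2\sqrt{S_t}}.$$

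The simplex has squared diameter at most 2. The sum over $t\le n$ is therefore at most

$$2\sqrt{S_n}\le4\Big(\max_{t\le n}|e_t|^2\sum_{t\le n}|e_t|^2\Big)^{1/2}.$$

Under (A1)–(A2), $P_tf\to0$ for every $f\in\mathcal H$, so $Z$ is mixing. Thus $(e_t)$ is stationary and ergodic, with $E|e_t|^2<\infty$. By the ergodic theorem, almost surely $\sum_{t\le n}|e_t|^2=O(n)$ and $\max_{t\le n}|e_t|^2=o(n)$. The regret is therefore $o(n)$. Taking for $p$ the weights found above, and applying the ergodic theorem to $(p\cdot e_t)^2$, completes the proof. ∎
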